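# Accuracy ranges for weighted ensembles under 0–1 loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouckaert showed that an ensemble of $k$ classifiers with mean accuracy $\bar A$ on $m$ classes has accuracy between $2\bar A-1$ and $m\bar A$. We consider the range that remains once the weights and the individual accuracies are prescribed. For probabilistic voting we give this range in closed form.

For weighted democratic voting, where exact computation is hard, we show that the same formula holds for almost all weights up to an exponentially small gap, and we determine the exponent. For equally accurate members the relative gap is $2^{-k+o(k)}$ at the lower end and $m^{-k/(m-1)+o(k)}$ at the upper end. A relative perturbation of the weights of order $1/k$ suffices, and this order cannot be lowered.

## 1 Introduction

Bouckaert [5] proved that the accuracy of a weighted vote lies between $2\bar A-1$ and $m\bar A$. He also showed that the bounds are realized within $O(1/k)$ under uniform voting, and arbitrarily closely if the weights may be chosen. His constructions use equally accurate members. They leave open what is possible with given weights and given accuracies.

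For two classes and equal weights the answer is Rüger's formula [19], which appears for ensembles in [17]; see also [13]. In general the answer is the value of an exponentially large linear program [10]. Such programs for sums of two-valued variables are NP-hard, and they have formulations of pseudo-polynomial size [18]. For two classes and equal accuracies, the program is essentially the one studied for the stability of weighted voting games [1], where approximations with an error of the order of the largest weight are known [14]. Second order bounds [8, 16, 21] require information on how the members err jointly, and are not comparable with the bounds studied here.

In this article we improve both the bounds of [5] and their realization. We replace $m\bar A$ and $2(1-\bar A)$ by quantities that are never larger, and that are exact for probabilistic voting with all weights and all accuracies (Theorem 1). This step is an elementary extension of Rüger's formula. The main result is Theorem 3, on democratic voting. For almost all weights, the relative gap between our bound and the true extreme is $e^{-h+o(k)}$, where $h$ is an explicit entropy. The realization half holds for all accuracies simultaneously, so the accuracies may depend on the weights.

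The closest relatives of Theorem 3 are results on random number partitioning. The rate $2^{-k}$ for the best single partition is from [12], entropy exponents under a cardinality constraint appear in [3], and the rate $m^{-k/(m-1)}$ was found by methods of statistical physics in [2]. An ensemble needs a whole distribution of balanced partitions, with $k$ prescribed marginals. An entropy threshold for lying in the convex hull of independent random cube vertices is known from [7]. Our proof borrows from [4, 6] the idea of repairing a rounded solution with variables of small reduced cost. It also draws on the density of random subset sums [15] and on its Fourier analysis [4]. Here the costs are arbitrary and may depend on the weights, so we need failure probabilities below $e^{-Dk}$ for every constant $D$. We prove these estimates below.

Section 2 fixes the terminology. Section 3 gives bounds that hold for all weights, and Section 4 treats typical weights. We end with a summary and some open points.

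## 2 Terms and definitions

Instances $(\mathbf x,y)$ are drawn from a distribution, and the *class* $y$ takes $m\ge2$ values. We write $d=m-1$. An *ensemble* has $k$ *members* with *weights* $w_i>0$ that sum to one. Member $i$ outputs a distribution $P_i(\cdot|\mathbf x)$.

*Probabilistic voting* predicts a class that maximizes $\sum_i w_iP_i(\cdot|\mathbf x)$. *Democratic voting* is the case in which every $P_i(\cdot|\mathbf x)$ is a point mass. Ties may be resolved in any way, depending on $\mathbf x$.

The *accuracy* $A$ of the ensemble is the probability of a correct prediction, and its *loss* is $L=1-A$. As in [5], member $i$ has accuracy $A_i=E\,P_i(y|\mathbf x)$ and loss $L_i=1-A_i$. The weighted means of these are $\bar A$ and $\bar L$. A *profile* is a vector $\mathbf p\in[0,1]^k$, such as $\mathbf A=(A_i)$ or $\mathbf L=(L_i)$. The *range* is the set of values of $A$ over all instance distributions and ensembles with given $m$, $w$ and $\mathbf A$.

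For a vector $c$ and a set $S$ of members, let $c(S)=\sum_{i\in S}c_i$. Define

$$U_m(\mathbf p)=\max\Big\{t\ge0:\ \sum_i w_i\min(p_i,t)\ge \frac tm\Big\}=\min_{S:\,w(S)<1/m}\ \frac{\sum_{i\notin S}w_ip_i}{1/m-w(S)}.\tag{1}$$

The two forms agree because $\sum_i w_i\min(p_i,t)=\min_S\big(w(S)t+\sum_{i\notin S}w_ip_i\big)$. This identity also shows that the inequality in (1) holds for every $t\in[0,U_m]$.

A *ballot* $\sigma$ gives each member a *label* in $\{0,\dots,d\}$, where $0$ stands for the true class. The set of members with label $j$ is $S_j=S_j(\sigma)$. A ballot is *winning* if $w(S_0)\ge w(S_j)$ for all $j$. Let $V_m(\mathbf p)$ be the largest total mass of a measure on winning ballots such that, for each $i$, the ballots with $\sigma(i)=0$ have mass at most $p_i$.

When $U_m(\mathbf p)>0$ we put

$$a_i=\min\Big(1,\frac{p_i}{U_m(\mathbf p)}\Big),\qquad g=1-\frac{V_m(\mathbf p)}{U_m(\mathbf p)},$$

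and call $g$ the *gap*. The inequality in (1) is an equality at $t=U_m$, so $w\cdot a=1/m$.

Distances between points are in the maximum norm, and cubes are parallel to the axes.

## 3 Bounds for arbitrary weights

We start with probabilistic voting, where votes can be split, and then turn to democratic voting.

### 3.1 Probabilistic voting with multinomial class

**LEMMA 3.1** $A\le U_m(\mathbf A)$ *and* $L\le U_2(\mathbf L)$.

**Proof:** On the event that the prediction is correct, $\sum_iw_iP_i(y|\mathbf x)\ge1/m$. The integral of $P_i(y|\mathbf x)$ over this event is at most $\min(A_i,A)$. Hence $\sum_iw_i\min(A_i,A)\ge A/m$. On the complementary event, $\sum_iw_i(1-P_i(y|\mathbf x))\ge1/2$, and the same argument applies. □

The same computation gives $V_m\le U_m$, so $0\le g\le 1$.

**LEMMA 3.2** *Under probabilistic voting, each of* $A=\min(1,U_m(\mathbf A))$ *and* $L=\min(1,U_2(\mathbf L))$ *can be realized.*

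**Proof:** Let $t=\min(1,U_m(\mathbf A))$. Take two instances of probabilities $t$ and $1-t$, omitting any instance of probability zero. Member $i$ gives the true class probability $\min(1,A_i/t)$ on the first instance and $\max(0,A_i-t)/(1-t)$ on the second. It divides the remainder evenly over the wrong classes. Its accuracy is then $A_i$. By (1), the true class gets at least $1/m$ of the vote on the first instance, so it can be predicted there.

For the loss, use the same construction with $\mathbf L$ and $U_2$. The stated probabilities now go to one fixed wrong class, and the remainder goes to the true class. □

**THEOREM 1** *For all weights and all member accuracies, the range under probabilistic voting is the set of* $A\in[0,1]$ *with*

$$1-U_2(\mathbf L)\le A\le U_m(\mathbf A).\tag{2}$$

**Proof:** Lemmas 3.1 and 3.2 give the end points. Mixing the two constructions on disjoint sets of instances preserves $\mathbf A$ and gives every value in between. □

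### 3.2 Democratic voting with multinomial class

The next lemma is the linear programming description of [10], adapted to voting.

**LEMMA 3.3** *The range under democratic voting is the set of* $A\in[0,1]$ *with* $1-V_2(\mathbf L)\le A\le V_m(\mathbf A)$.

**Proof:** Rename the classes at each instance so that $y$ becomes $0$. The ballots at correctly classified instances give a measure as in the definition of $V_m(\mathbf A)$. At misclassified instances, give the wrong members label $0$ and the others label $1$. This gives a measure as in the definition of $V_2(\mathbf L)$.

Conversely, scale an optimal measure to mass $\min(1,V_m(\mathbf A))$ and use its ballots as instances. Put the remaining probability on an instance where all members are wrong. Member $i$ now has accuracy at most $A_i$. By subdividing instances, change wrong votes into correct ones until it has accuracy exactly $A_i$. Winning ballots stay winning.

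For the lower end, exchange the roles of correct and wrong, with all wrong votes going to one class. Mixing gives the values in between. □

So it remains to determine the gap. We bound it from above by duality.

**LEMMA 3.4** *Let* $0<\beta\le1$ *and* $b_i=a_i+\beta a_i(1-a_i)$. *Suppose that for each* $c$ *in a dense subset of* $[0,\infty)^k$ *some winning ballot has* $c(S_0)\le c\cdot b$. *Then* $g\le\beta$.

**Proof:** There are finitely many ballots, so the hypothesis extends to all $c\ge0$. By linear programming duality, $V_m=c\cdot\mathbf p$ for some $c\ge0$ with $c(S_0)\ge1$ on every winning ballot. Since $b_i\le(1+\beta)p_i/U_m$, we get $1\le c\cdot b\le(1+\beta)V_m/U_m$. □

**THEOREM 2** *If* $s=\sum_iw_ia_i(1-a_i)>0$, *then* $g\le2w_{\max}/s$, *where* $w_{\max}$ *is the largest weight.*

**Proof:** We may assume that $\beta=2w_{\max}/s\le1$. Then $w\cdot b=1/m+2w_{\max}$. Given $c$, take members in increasing order of $c_i/w_i$, the last one fractionally, until their weight is $w\cdot b$. This greedy choice costs at most $c\cdot b$. The members taken in full form a set $S_0$ with $w(S_0)\ge1/m+w_{\max}$.

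Give each other member in turn the currently lightest wrong label, as in list scheduling [9]. Each wrong label ends with weight at most $(1-w(S_0))/d+w_{\max}\le1/m+w_{\max}$. The ballot is therefore winning, and Lemma 3.4 applies. □

### 3.3 Discussion

The choice $S=\emptyset$ in (1) gives $U_m(\mathbf A)\le m\bar A$ and $U_2(\mathbf L)\le2\bar L$, which are the bounds of [5]. Substituting these values for $t$ in (1) shows that the first inequality is strict exactly when some $A_i>m\bar A$. The second is strict exactly when some $L_i>2\bar L$.

The difference can be large. Suppose that members with 80% of the weight have loss $0.01$ and the others have loss $0.4$. Then [5] gives $L\le0.176$, while (2) gives $L\le 0.008/0.3<0.027$.

## 4 Bounds for typical weights

Theorem 2 gives a gap of order $1/k$ at best. For most weights the gap is far smaller, and in this section we find its exponential order.

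Let $w_i=v_i/W$, where $v_1,\dots,v_k\in[0,1]$ are independent and $W=\sum_iv_i$. In the spirit of smoothed analysis [20], we call the weights *$(\phi,\zeta)$-smooth*, for $\phi\ge1$ and $0<\zeta\le1$, if each $v_i$

- lies in a fixed interval of length $\zeta$, which may depend on $i$,
- has a density bounded by $\phi/\zeta$, and
- satisfies $\Pr(v_i\le t)\le\phi t$ for all $t>0$.

With $\zeta=1$ this covers all densities on $[0,1]$ that are bounded by $\phi$. It also covers arbitrary numbers in $[1/\phi,1-\zeta]$ to which uniform noise from $[0,\zeta]$ is added. With smooth weights, democratic voting almost surely has no ties.

Let $\psi(t)=-t\ln t$ and $H(t)=\psi(t)+\psi(1-t)$. The exponent of the gap will be

$$h=\min\Big\{\sum_iH(a_i),\ \ \frac1d\sum_i\big(H(a_i)+(1-a_i)\ln d\big)\Big\}.\tag{3}$$

Note that $h\le k\ln2$. Throughout, $m$ and $\phi$ are fixed and $\zeta\ge1/k$. The meaning of "large $k$" depends only on $m$, $\phi$ and the constants named in each statement.

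We use the following estimate twice. If $F_1,\dots,F_s$ are linearly independent linear forms with integer coefficients, then

$$\Pr\big(|F_1(v)|\le\delta,\dots,|F_s(v)|\le\delta\big)\le(2\phi k\delta)^s.\tag{4}$$

To see this, choose $s$ variables on which the forms have a nonzero determinant, and condition on the others. That determinant has absolute value at least one.

### 4.1 Lower bound on the gap

For $t\in[0,1]$, let $\pi(t)$ be the distribution on labels with $\pi_0(t)=t$ and $\pi_j(t)=(1-t)/d$ for $j\ge1$.

**LEMMA 4.1** *Let* $\epsilon>0$, *let* $k$ *be large, and fix a profile* $\mathbf p$. *With probability at least* $1-e^{-\epsilon k/3}$, *either* $U_m=0$ *or* $g\ge e^{-h-\epsilon k}$.

**Proof:** Put $\kappa=e^{-\epsilon k/2}$. Cut $[0,1]$ into $k$ equal intervals. For $t>0$, let $\tilde a_i$ be the midpoint of the interval that contains $\min(1,p_i/t)$. By monotonicity in $t$, at most $k^2$ vectors $\tilde a$ arise, and this collection does not depend on the weights. For each such vector, let $\mu$ be the product distribution on ballots with marginals $\pi(\tilde a_i)$, and let $\mu_0$ be the law of $S_0$ under $\mu$.

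Consider the event that, for all these $\tilde a$:

1. $v_i\ge\kappa$ for all $i$;
2. $|mv(S)-W|>\kappa\mu_0(S)$ for every set $S$;
3. $\max_j|v(S_0)-v(S_j)|>\kappa\mu(\sigma)^{1/d}$ for every ballot $\sigma$ that uses all labels.

Both $\mu_0$ and $\mu$ have total mass one. So by (4) the event fails with probability at most

$$k\phi\kappa+k^2\big(2\phi k\kappa+(2\phi k\kappa)^d\big)\le e^{-\epsilon k/3}.$$

Assume that the event holds, that $U_m>0$, and that $g<\beta:=e^{-h-\epsilon k}$. Draw $\sigma$ from an optimal measure for $V_m$, normalized to mass one, and let $a_i'$ be the probability that $\sigma(i)=0$. Then $a_i'\le a_i/(1-\beta)\le a_i+2\beta$. The quantity

$$X=mv(S_0)-W=\sum_{j\ge1}\big(v(S_0)-v(S_j)\big)$$

is a sum of nonnegative terms, and $EX=m\,v\cdot(a'-a)\le2m\beta k$. Since $v\cdot(a'-a)\ge0$, we also have $\sum_iv_i|a_i'-a_i|\le4\beta k$. By condition 1, $\sum_i|a_i'-a_i|\le1$.

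Take the vector $\tilde a$ that belongs to $t=U_m$. Let $Z=-\ln\mu_0(S_0)$ if the first term attains the minimum in (3), and let $Z=-\frac1d\ln\mu(\sigma)$ otherwise. Then $Z\ge0$, and $Z$ is an affine function of the indicator vector of $S_0$, with slopes of absolute value at most $\ln(2km)$.

The relative entropy of a Bernoulli$(a_i)$ law with respect to a Bernoulli$(\tilde a_i)$ law is at most $(a_i-\tilde a_i)^2/(\tilde a_i(1-\tilde a_i))\le1/k$. So the value of this affine function at $a$ is at most $h+1$, and

$$EZ\le h+1+\ln(2km)\le k-1.$$

By Markov's inequality, $Z\le EZ+1$ with probability at least $1/k$, while $X>4m\beta k^2$ with probability at most $1/(2k)$. Hence some winning ballot has

$$X\le4m\beta k^2\quad\text{and}\quad e^{-Z}\ge \frac{e^{-h}}{2e^2km}.$$

This ballot uses all labels, since otherwise $X\ge v(S_0)\ge\kappa>4m\beta k^2$. Condition 2 or 3 now gives $X>\kappa e^{-Z}$. It follows that $8e^2m^2k^3>e^{\epsilon k/2}$, which is false for large $k$. □

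### 4.2 Families of ballots

For the matching upper bound we must find almost balanced ballots within restricted families. For a partition $\mathcal P$ of the labels and a distribution $\pi$ on them, let $H_{\mathcal P}(\pi)=\sum_{B\in\mathcal P}\psi(\pi(B))$. The first lemma shows that the two terms in (3) control all partitions.

**LEMMA 4.2** *For every partition* $\mathcal P$, *we have* $\sum_iH_{\mathcal P}(\pi(a_i))\ge(|\mathcal P|-1)h$.

**Proof:** The functions

$$f(s)=\sum_i\psi\big(s(1-a_i)/d\big),\qquad f_0(s)=\sum_i\psi\big(1-s(1-a_i)/d\big)$$

are concave on $[0,d]$. Since $f_0(0)=0$, we have $f_0(s)\ge sf_0(d)/d$. The values of the concave function $f(s)+sf_0(d)/d$ at $s=d$ and $s=1$ are the two terms in (3). So this function is at least $h$ on $[1,d]$.

Let $s_l$ be the sizes of the $|\mathcal P|-1$ blocks that do not contain $0$. The sum in the lemma equals

$$f_0\Big(\sum_ls_l\Big)+\sum_lf(s_l)\ge\sum_l\Big(f(s_l)+\frac{s_lf_0(d)}d\Big)\ge(|\mathcal P|-1)h.\qquad\square$$

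We now allow ballots on a subset $I$ of the members. The *load* of such a ballot is

$$\ell(\sigma)=(v(S_1),\dots,v(S_d))\in\mathbb R^d.$$

Two ballots on $I$ are in the same *$\mathcal P$-class* if, for each member, their labels lie in the same block of $\mathcal P$. A nonempty family $\mathcal S$ of ballots on $I$ is *$\delta$-rich* if, for every $\mathcal P$, each $\mathcal P$-class contains at most a fraction $\delta^{|\mathcal P|-1}$ of $\mathcal S$. Richness does not involve the weights.

**LEMMA 4.3** *Let* $D,\gamma>0$ *and let* $k$ *be large. Fix a* $\delta$-*rich family* $\mathcal S$ *with* $\delta\le e^{-\gamma k}$. *With probability at least* $1-e^{-Dk}$, *the set of points within* $\delta$ *of* $\ell(\mathcal S)$ *has volume at least* $e^{-m\gamma k}$.

**Proof:** Let $q=\lfloor e^{-\gamma k}/\delta\rfloor\ge1$. Fix a maximal subfamily $\mathcal T\subseteq\mathcal S$ that has at most $q^{m-|\mathcal P|}$ ballots in each $\mathcal P$-class, for every $\mathcal P$. Call a class *full* if it reaches this limit.

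Every ballot of $\mathcal S$ lies in a full class. For ballots outside $\mathcal T$ this is by maximality, and for ballots in $\mathcal T$ we use the partition into singletons. There are at most $|\mathcal T|/q^{m-|\mathcal P|}$ full $\mathcal P$-classes, and each holds at most a fraction $q^{1-|\mathcal P|}$ of $\mathcal S$. As there are at most $m^m$ partitions, $|\mathcal T|\ge q^d/m^m$.

Fix an integer $n$ with $\gamma n\ge D+\ln m+1$, and put $K_0=m^{m^n}$. The *atoms* of a list of ballots are the maximal sets of members on which every ballot in the list is constant. A *chain* is a list $\sigma^0,\dots,\sigma^n$ in $\mathcal T$ such that each $\sigma^t$ with $t\ge1$ is nonconstant on some atom of $\sigma^0,\dots,\sigma^{t-1}$. Let $\mathcal P_t$ be the finest partition such that, on each of these atoms, the labels of $\sigma^t$ lie in one block. Then $|\mathcal P_t|<m$, so

$$s:=\sum_{t=1}^n(m-|\mathcal P_t|)\ge n.$$

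There are at most $m^n$ atoms at each step. So, given the earlier ballots and $\mathcal P_t$, at most $K_0$ classes are possible for $\sigma^t$. The number of chains with given partitions is therefore at most $m^kK_0^nq^s$.

We claim that the forms $\ell_j(\sigma^t)-\ell_j(\sigma^0)$, for $1\le j\le d$ and $1\le t\le n$, have rank at least $s$. For fixed $t$, combine them with coefficients $\alpha_1,\dots,\alpha_d$, and set $\alpha_0=0$. The coefficient of $v_i$ in the result is $\alpha_{\sigma^t(i)}-\alpha_{\sigma^0(i)}$. If the result is in the span of the earlier forms, this coefficient is constant on the atoms of $\sigma^0,\dots,\sigma^{t-1}$. Then so is $\alpha_{\sigma^t(i)}$, and hence $\alpha$ is constant on the blocks of $\mathcal P_t$. Such $\alpha$ form a space of dimension $|\mathcal P_t|-1$. So step $t$ raises the rank by at least $m-|\mathcal P_t|$, which proves the claim.

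By (4), the loads of a given chain are all within $\delta$ of $\ell(\sigma^0)$ with probability at most $(2\phi k\delta)^s$. The probability that this happens for some chain is at most

$$m^k(m^mK_0)^n(2\phi ke^{-\gamma k})^n\le e^{-Dk}.$$

Suppose that it happens for no chain. At each step, at most $K_0$ ballots are constant on all atoms, so any set of more than $K_0$ ballots of $\mathcal T$ contains a chain. Thus each cell of a grid of mesh $\delta$ contains the loads of at most $K_0$ ballots of $\mathcal T$. The occupied cells have total volume at least

$$\frac{(q\delta)^d}{m^mK_0}\ge\frac{(e^{-\gamma k}/2)^d}{m^mK_0}\ge e^{-m\gamma k}.\qquad\square$$

The next lemma turns a set of this volume into one that is dense in a cube.

**LEMMA 4.4** *For every* $D>0$ *there is* $\gamma\in(0,1)$ *such that the following holds for large* $n$. *Let* $u_1,\dots,u_{3n}\in[-1,1]^d$ *be random vectors whose* $3nd$ *coordinates are independent, with densities at most* $2\phi$. *Let* $\Sigma$ *be the set of vectors whose* $j$*th coordinate is a subset sum of* $u_{1j},\dots,u_{3n,j}$, *for each* $j$. *Fix a Borel set* $B\subseteq[0,1]^d$ *of volume at least* $e^{-\gamma n}$. *With probability at least* $1-e^{-Dn}$, *some cube of side* $\gamma n$ *has all its points within* $e^{-n^{3/2}}$ *of* $B+\Sigma$.

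**Proof:** We use the vectors in three batches of $n$. Each batch will fail with probability at most $e^{-(D+1)n}$.

*First batch.* Let $f_0$ be the uniform density on $B$, and let

$$f_t(x)=\tfrac12\big(f_{t-1}(x-u_t/2)+f_{t-1}(x+u_t/2)\big).$$

The Fourier transforms satisfy $\hat f_t(\xi)=\hat f_{t-1}(\xi)\cos(\xi\cdot u_t/2)$. Put $\Xi=[-\frac1{2d},\frac1{2d}]^d$ and

$$E_t=(2\pi)^{-d}\int_{\xi\notin\Xi}|\hat f_t(\xi)|^2\,d\xi.$$

Then $E_t$ is nonincreasing, and $E_0\le\|f_0\|_2^2\le e^{\gamma n}$.

If $\xi\notin\Xi$, then some $|\xi_j|>1/(2d)$. Conditioning on the other coordinates of $u_t$ gives $\Pr(|\sin(\xi\cdot u_t/2)|\le s)\le D_1s$ for all $s>0$, where $D_1$ depends only on $d$ and $\phi$.

Call step $t$ *bad* if $E_t>(1-\tau)E_{t-1}$. In a bad step, $\sin^2(\xi\cdot u_t/2)\le2\tau$ on at least half of the mass of $|\hat f_{t-1}|^2$ outside $\Xi$. By Fubini's theorem and Markov's inequality, this has probability at most $2D_1\sqrt{2\tau}$, given the earlier vectors. So the probability of $n/2$ or more bad steps is at most $2^n(2D_1\sqrt{2\tau})^{n/2}$. Fix $\tau>0$ so small that this is at most $e^{-(D+1)n}$, and require $\gamma\le\tau/4$. With fewer bad steps we have $E_n\le e^{-\tau n/4}$.

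The part of $f_n$ with frequencies in $\Xi$ is

$$\tilde f(x)=(2\pi)^{-d}\int f_0(z)\int_\Xi\cos(\xi\cdot(z-x))\prod_{t\le n}\cos(\xi\cdot u_t/2)\,d\xi\,dz.$$

For $x\in Q=[-1,2]^d$ and $z\in B$, the first cosine is at least $1/2$ and all the others are positive. For $\xi\in\Xi/n$ the product of the others is at least $1/2$. Hence $\tilde f\ge\frac14(2\pi dn)^{-d}$ on $Q$. By Plancherel's theorem, $\|f_n-\tilde f\|_2^2=E_n$. So the set $Z=\{x\in Q:f_n(x)=0\}$ has volume at most $e^{-\tau n/5}$.

*Second batch.* Take an $e^{-n^{3/2}}$-net of $[0,1]^d$ with at most $(2e^{n^{3/2}})^d$ points. For a net point $x$, the probability that $x-u_t\in Z$ for all $n<t\le2n$ is at most $((2\phi)^de^{-\tau n/5})^n$. By a union bound, except with probability $e^{-(D+1)n}$, every net point $x$ has $f_n(x-u_t)>0$ for some such $t$. Then $B$ plus the subset sums of $u_1,\dots,u_{2n}$ comes within $e^{-n^{3/2}}$ of every point of the unit cube $\frac12\sum_{t\le n}u_t+[0,1]^d$.

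*Third batch.* For each $j$,

$$\Pr\Big(\sum_{t>2n}|u_{tj}|<\gamma n\Big)\le\frac{(4\phi\gamma n)^n}{n!}\le(4e\phi\gamma)^n.$$

Choose $\gamma$ so small that the sum of these $d$ probabilities is at most $e^{-(D+1)n}$. Outside these events, the subset sums of the third batch in each coordinate span an interval of length at least $\gamma n$, with gaps at most one. The corresponding translates of the unit cube cover a cube of side $\gamma n$. □

**LEMMA 4.5** *For all* $D>0$ *and* $0<\rho<1$ *there is* $K$ *such that the following holds if* $k\ge K$ *and* $\zeta\ge K/k$. *Fix disjoint sets* $I,R$ *of members with* $|R|=\lceil\rho k\rceil$, *and a* $\delta$-*rich family* $\mathcal S$ *on* $I$ *with* $e^{-k}\le\delta\le e^{-\rho k}$. *With probability at least* $1-e^{-Dk}$ *there is a unit cube each of whose points is within* $2\delta$ *of the load of some ballot on* $I\cup R$ *that extends a ballot of* $\mathcal S$.

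**Proof:** Sort the members of $R$ into $\lceil1/\zeta\rceil$ bins of width $\zeta$, by the left end points of their intervals, and pair them within bins. For large $K$ this gives at least $3nd$ pairs, where $n=\lfloor\rho k/(8d)\rfloor\ge\rho k/(9d)$. Index $3nd$ of the pairs by $(t,j)$, and give all other members of $R$ label $0$.

In the pair $\{i,i'\}$ with index $(t,j)$, one member gets label $j$ and the other gets label $0$. The numbers $u_{tj}=(v_{i'}-v_i)/(2\zeta)$ satisfy the assumptions of Lemma 4.4, and the loads available on $R$ form a translate of $2\zeta\Sigma$.

Take $\gamma$ from Lemma 4.4 for the constant $9d(D+1)/\rho$. Apply Lemma 4.3 with the constants $D+1$ and $\gamma\rho/(20m^2)$. Except with probability $e^{-(D+1)k}$, the $\delta$-neighborhood of $\ell(\mathcal S)$ has volume at least $e^{-\gamma n/2}$.

This neighborhood lies in $[-1,k+1]^d$, which is covered by polynomially many cubes of side $2\zeta$. So its intersection with one of them, rescaled to $[0,1]^d$, is a set $B$ of volume at least $e^{-\gamma n}$. The set $B$ depends only on the $v_i$ with $i\in I$. Condition on these, apply Lemma 4.4, and undo the rescaling. Except with a further probability $e^{-(D+1)k}$, we get a cube of side $2\zeta\gamma n$ whose points are within $\delta+2\zeta e^{-n^{3/2}}\le2\delta$ of the required loads. The side is at least one if $K$ is large. □

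### 4.3 Upper bound on the gap

**LEMMA 4.6** *For every* $\epsilon>0$ *there are* $K,c_0>0$ *such that the following holds if* $k\ge K$ *and* $\zeta\ge K/k$. *With probability at least* $1-e^{-c_0k}$, *every profile with* $U_m>0$ *has* $g\le e^{-h+\epsilon k}$.

**Proof:** *Constants.* Choose $\theta\in(0,\frac12)$ with $H(\theta)+\theta\le\epsilon$. Put $\omega=\theta/(8\phi)$ and $M=4/\theta^2$. Next choose a small $\eta\in(0,\theta/4]$, then a small $\rho>0$, and then a large integer $N>\max(M,2/\epsilon)$, such that

$$\rho+\frac1N<\frac\theta4,\qquad M\Big(\rho+\frac1N\Big)+\frac1N\le\frac\eta2,\qquad\frac5N<\frac{\theta\omega\rho}{2d}.\tag{5}$$

One further smallness condition on $\eta$, $\rho$ and $1/N$, which depends only on $\epsilon$ and $m$, appears below. Let $G=2N^3+2N$.

*The event.* A *pattern* consists of

- disjoint sets $I,R$ of members with $|R|=\lceil k/N\rceil$,
- a division of $I$ into at most $G$ groups,
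- for each group $J$, nonnegative integers $n_{J0},\dots,n_{Jd}$ with sum $|J|$, and
- a number $\delta\in\{e^{-1},\dots,e^{-k}\}$ with $\delta\le e^{-k/N}$.

Its family $\mathcal S$ consists of all ballots on $I$ that use label $j$ exactly $n_{Jj}$ times in each group $J$. There are at most $(G+2)^k(k+1)^{mG+1}$ patterns. Apply Lemma 4.5 with $D=\ln(G+2)+2$ and with $1/N$ in place of $\rho$. Except with probability $e^{-k}$, its conclusion holds for every pattern whose family is $\delta$-rich.

The expected number of members with $v_i<\omega$ is at most $\theta k/8$. By Hoeffding's inequality [11], this number is at most $\theta k/4$, except with probability $e^{-\theta^2k/32}$. Fix positive weights with both properties. The rest of the proof is deterministic.

*The target.* Take any profile with $U_m>0$. We may assume $h>\epsilon k$, because $g\le1$. Call a member *undecided* if $a_i\in[\theta,1-\theta]$. By the choice of $\theta$, at least $\theta k$ members are undecided. Put

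$$\beta=e^{-h+3\epsilon k/4},\qquad\delta=e^{-\lceil h-\epsilon k/2\rceil},$$

and define $b$ as in Lemma 3.4. Then $\beta\le e^{-\epsilon k/4}$ and $\beta/\delta\ge e^{\epsilon k/4}$. At least $3\theta k/4$ undecided members have $v_i\ge\omega$, so for large $k$

$$v\cdot b-W/m=\beta\sum_iv_ia_i(1-a_i)\ge4d\delta.$$

Let $T=W/m-2\delta$. If a ballot on all members satisfies

$$|v(S_j)-T|\le2\delta\qquad(j=1,\dots,d),\tag{6}$$

then $v(S_j)\le W/m\le v(S_0)\le v\cdot b$ for all $j\ge1$. In particular it is winning. By Lemma 3.4, it suffices to find such a ballot with $c(S_0)\le c\cdot b$, for each positive $c$ with distinct ratios $c_i/v_i$.

*Reduced costs.* Let $z\in[0,1]^k$ be the greedy vector that takes members in increasing order of $c_i/v_i$ until $v\cdot z=v\cdot b$. Let $\lambda>0$ be the ratio of the last member used, and put $r_i=c_i-\lambda v_i$. Then $z_i=1$ if $r_i<0$, $z_i=0$ if $r_i>0$, and only one $r_i$ is zero. Since there are at least two undecided members, we may scale $c$ so that

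$$r\cdot(b-z)=\sum_i|r_i|\,|b_i-z_i|=k.\tag{7}$$

As (6) gives $v(S_0)\le v\cdot b$, it is enough to obtain (6) together with $r(S_0)\le r\cdot b$.

An undecided member with $r_i\ne0$ has $|b_i-z_i|\ge\theta/2$. By (7), at most $\theta k/2$ undecided members have $|r_i|>M$. So at least $\theta k/4$ undecided members have both $|r_i|\le M$ and $v_i\ge\omega$. Among these choose disjoint sets $R$ and $R'$ of sizes $\lceil k/N\rceil$ and $\lceil\rho k\rceil$. Let $I$ consist of all members outside $R\cup R'$.

Let $F=\{i:|r_i|>N\}\subseteq I$. Put $b_i'=z_i$ for $i\in F$, and $b_i'=(1-\eta)b_i+\eta z_i$ otherwise. By (7), $\sum_{i\in F}|b_i-z_i|\le k/N$. It follows that

$$\sum_i|b_i'-a_i|\le\Big(\eta+\frac1N+\beta\Big)k,\qquad\Big|v\cdot b'-\frac Wm\Big|\le\Big(\frac1N+\beta\Big)k,\qquad r\cdot b'\le r\cdot b-\eta k.\tag{8}$$

*The pattern.* Divide $F$ into at most $2N$ groups, on each of which $b_i'\in\{0,1\}$ is constant and $v_i$ varies by at most $1/N$. Divide $I\setminus F$ into at most $2N^3$ groups, on each of which $v_i$, $b_i'$ and $r_i$ vary by at most $1/N$. In each group $J$, round the numbers $\sum_{i\in J}\pi_j(b_i')$ up or down to integers $n_{Jj}$ with sum $|J|$. Every ballot in the resulting family $\mathcal S$ satisfies

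$$\Big|v(S_j)-\sum_{i\in I}v_i\pi_j(b_i')\Big|\le\frac kN+G,\qquad\Big|r(S_0)-\sum_{i\in I}r_ib_i'\Big|\le\frac kN+NG.\tag{9}$$

The groups in $F$ contribute no error to the second estimate, because a member of $F$ has label $0$ exactly when $b_i'=1$. By (5), (8) and (9), every extension of a ballot of $\mathcal S$ to all members has

$$r(S_0)\le r\cdot b'+k/N+NG+M|R\cup R'|\le r\cdot b.$$

It remains to find an extension that satisfies (6).

*Richness.* For a partition $\mathcal P$, the $\mathcal P$-classes divide $\mathcal S$ into parts of equal size. Their number is a product of multinomial coefficients, one for each group. By the standard entropy estimate for these coefficients, the logarithm of the number of parts is at least

$$\sum_J|J|\,H_{\mathcal P}(n_J/|J|)-mG\ln(k+1).\tag{10}$$

By (8), the distances between $n_J/|J|$ and $\pi(a_i)$, summed over all $J$ and $i\in J$, total at most $(\eta+2/N+\beta)k+G$. At most $(\rho+1/N)k+2$ members lie outside $I$. The function $H_{\mathcal P}$ is bounded and uniformly continuous. So if $\eta$, $\rho$ and $1/N$ are small enough in terms of $\epsilon$ and $m$, then (10) is at least $\sum_iH_{\mathcal P}(\pi(a_i))-\epsilon k/4$.

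For $|\mathcal P|\ge2$, Lemma 4.2 shows that this is at least $(|\mathcal P|-1)\ln(1/\delta)$. For $|\mathcal P|=1$ there is nothing to check. Thus $\mathcal S$ is $\delta$-rich, and we have a unit cube $o+[0,1]^d$ as in Lemma 4.5.

*Reaching the target.* The corner $o$ is within $2\delta$ of the load of an extension to $I\cup R$ of a ballot of $\mathcal S$. By (8), $\frac1d\sum_iv_i(1-b_i')$ is within $(1/N+\beta)k$ of $W/m$. Together with (9) and $|R|\le k/N+1$, this gives, for each $j\ge1$,

$$\Big|T-o_j-\frac1d\sum_{i\in R'}v_i(1-b_i')\Big|\le\frac{5k}N.$$

On $R'$ we have $b_i'\in[\theta/2,1-\theta/2]$, and $v(R')\ge\omega\rho k$. By (5), for large $k$,

$$0\le T-o_j\le v(R')/d-1.$$

All $v_i\le1$, so we can split $R'$ greedily into $d$ parts, each with $v$-weight at least $v(R')/d-1$. In part $j$, give label $j$ to a subset whose $v$-weight lies in $[T-o_j-1,\,T-o_j]$, and give label $0$ to the rest. Then $(T,\dots,T)$ minus the load on $R'$ lies in $o+[0,1]^d$. This point is within $2\delta$ of the load of a ballot on $I\cup R$ that extends a ballot of $\mathcal S$. The combined ballot satisfies (6). Hence $g\le\beta\le e^{-h+\epsilon k}$. □

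**THEOREM 3** *Fix* $m\ge2$, $\phi\ge1$ *and* $\epsilon>0$. *There are* $K,c_0>0$ *such that the following holds for* $k\ge K$ *members with* $(\phi,\zeta)$-*smooth weights and* $\zeta\ge K/k$. *The range under democratic voting is the set of* $A\in[0,1]$ *with* $1-V_2(\mathbf L)\le A\le V_m(\mathbf A)$. *With* $U_m$ *as in* (1) *and* $h$ *as in* (3):

(a) *With probability at least* $1-e^{-c_0k}$, *simultaneously for all profiles with* $U_m(\mathbf p)>0$,

$$V_m(\mathbf p)\ge\big(1-e^{-h+\epsilon k}\big)\,U_m(\mathbf p).$$

(b) *For each fixed profile, with probability at least* $1-e^{-c_0k}$, *either* $U_m(\mathbf p)=V_m(\mathbf p)=0$ *or*

$$V_m(\mathbf p)\le\big(1-e^{-h-\epsilon k}\big)\,U_m(\mathbf p).$$

*Both statements also hold with* $2$ *in place of* $m$, *which covers the lower end of the range.*

**Proof:** Combine Lemmas 3.3, 4.1 and 4.6. □

In the setting of the constructions in [5], where all members are equally accurate, the theorem takes a simple form.

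**CONSEQUENCE 4.1** *Let* $m$ *and* $\phi$ *be fixed, and let* $k\zeta\to\infty$. *If all members have accuracy* $\bar A$, *the range under democratic voting is the set of* $A\in[0,1]$ *with*

$$1-2\big(1-2^{-k+o(k)}\big)(1-\bar A)\ \le\ A\ \le\ m\big(1-m^{-k/(m-1)+o(k)}\big)\bar A.$$

*The* $o(k)$ *terms are in probability and do not depend on* $\bar A$.

**Proof:** For a constant profile $p>0$ we have $U_m=mp$ and $a_i=1/m$. The gap does not depend on $p$, by homogeneity. The two terms in (3) are $kH(1/m)$ and $k(\ln m)/d$. A uniform label is determined by $d$ indicators, each of entropy $H(1/m)$, so $\ln m\le dH(1/m)$. Hence $h=k(\ln m)/d$. Now apply Theorem 3 for every $\epsilon>0$. □

### 4.4 Discussion

The order $1/k$ of the perturbation cannot be lowered. Let $m=2$, let $k$ be odd, and let the $v_i$ be uniform on $[\frac12,\frac12+\zeta]$ with $\zeta\le1/k$. Any $(k+1)/2$ members outweigh the others, so every winning ballot has $|S_0|\ge(k+1)/2$. For a constant profile $p>0$ this gives $V_2\le2kp/(k+1)$, and so $g\ge1/(k+1)$. Raising $\zeta$ from $1/k$ to $K/k$ therefore changes the gap from at least $1/(k+1)$ to exponentially small.

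For unequal accuracies, consider again the losses of Section 3.3. Let 80% of the members have loss $0.01$ and the rest have loss $0.4$, and let the $v_i$ be uniform on $[0,1]$. Then $a_i\to3/8$ in the first group and $a_i=1$ in the second. So $h/k\to0.8\,H(3/8)\approx0.53$. Formula (1) gives the worst possible loss of this democratic ensemble with a relative error that decays at this exponential rate.

## 5 Conclusion

We gave bounds on the accuracy of an ensemble in terms of its weights and its individual member accuracies. They contain the bounds of [5] and are exact for probabilistic voting. For democratic voting with almost all weights, the true extremes differ from them by a relative gap $e^{-h+o(k)}$, with $h$ given by (3).

Theorem 3 has three limits. The number of classes is fixed. Part (a) gives no information when $h=o(k)$, although Theorem 2 still applies then. The proof also gives no efficient way of finding the extreme ensembles. Removing these limits, and finding the lower order terms of the exponent, are left open.
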